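# Secure (Multiple) Key-Cast over Networks: The Cost of Partially-Connected Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secure key-cast over acyclic networks against an eavesdropper who observes $\ell$ nodes. Sayyari and Langberg showed that rate $d-\ell$ is achievable when every node is $d$-vertex connected from the source. When only the terminals are, they gave much smaller rates and no matching converse. We show that a large loss is unavoidable.

For $d=\ell+1$, we construct a network with $2^\ell$ terminals, all $d$-vertex connected, whose capacity is exactly $2^{-\ell}$. Thus no code, linear or not, beats serving the terminals one at a time. If each $d$-vertex connected node may have at most $z$ partially-connected parents, the construction has capacity exactly $1/\sum_{i\le z}\binom{\ell}{i}$. For fixed $z$, a new coding scheme matches this order $\ell^{-z}$ whenever no path has more than $d$ consecutive partially-connected nodes. For $z=1$ and minimum connectivity $\hat d\le \ell$, the worst-case capacity is exactly $1/(d-\hat d+1)$, with no restriction on paths. We also give bounds for $d>\ell+1$ and for multiple sources.

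## I. Introduction

Many network protocols start from a secret key shared by a group of users. In the *key-cast* problem [3], such a key is disseminated over a noiseless acyclic network from sources of randomness to a set of terminals. In *multiple key-cast* [4], several terminal sets each receive their own key. We consider an eavesdropper who sees everything that enters $\ell$ nodes of its choice.

Sayyari and Langberg [1] proved that rate $d-\ell$ is achievable, and optimal in the worst case, when every node is $d$-vertex connected from the source. They also allowed non-terminal nodes of lower connectivity, called *partially-connected*. Let $\hat d$ be the minimum connectivity. If every $d$-vertex connected node has at most $z\le d-\ell$ partially-connected parents, they achieve rate

$$\frac{d-\ell-z+1}{d(d-\hat d)+1}. \tag{1}$$

Each node that violates this condition adds a further term to the denominator [1, Cor. 3]. If $x$ of the $|\mathcal S|$ sources may be observed, their rates carry an extra factor $(|\mathcal S|-x)/|\mathcal S|$. The only converse in [1] is $d-\ell$, which leaves open whether any of these losses is necessary.

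Our results are sharpest for one source and $d=\ell+1$, the least connectivity that permits secrecy.

1. For every $\tau\le 2^\ell$, the worst-case capacity of networks with $\tau$ terminals is exactly $1/\tau$ (Theorem 2).
2. With at most $z$ partially-connected parents per $d$-vertex connected node, the capacity can be as small as $1/\sum_{i\le z}\binom{\ell}{i}$. For fixed $z$, the order $\ell^{-z}$ is achievable whenever no path has more than $d$ consecutive partially-connected nodes (Corollary 1).
3. For $z=1$ and $1\le\hat d\le\ell$, the worst-case capacity is exactly $1/(d-\hat d+1)$, which exceeds (1) by a factor between $d/2$ and $d$ (Theorem 4).

For any fixed $d-\ell$ and growing $\ell$, the condition of [1] marks a real threshold. The worst-case capacity is at least $1$ for $z<d-\ell$, has order $1/\ell$ at $z=d-\ell$, and is $O(1/\ell^2)$ at $z=d-\ell+1$ (Theorems 3 and 4).

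The multi-source factor can be removed when all nodes are $d$-vertex connected (Theorem 1). It is necessary when only the terminals are, provided that $|\mathcal S|-x$ divides $|\mathcal S|$ and $\ell$ is large enough (Theorem 6).

The converse bounds rest on one observation. Let a relay $u$ and a well-connected node $a$ have a common child $v$. If $a$ is observed, then $v$ may have to stand in for $u$, so the message from $u$ to $v$ must be large. If $v$ is observed, that message is lost, and $u$ must have as much again in reserve. Each additional eavesdropping node therefore doubles the information that $u$ must carry.

Section II gives the model and Section III the lemmas. Section IV treats $d$-vertex connected networks, and Section V treats partially-connected nodes.

### A. Relation to prior works

*a) Secure network coding and key-cast.* Against $\ell$ wiretapped unit edges, the secure multicast capacity is the min-cut minus $\ell$ [5]. Beyond this setting, determining capacity can be as hard as multiple-unicast network coding [6]. For $\ell=1$, Langberg and Effros [4] obtain key rate $1$ when terminals are 2-vertex connected and the other nodes are 2-edge connected. Remark 2 shows that the analogous statement fails for every $\ell\ge2$. The schemes of [1] are extended to active adversaries in [2], again under a bound on $z$.

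*b) Regenerating codes and secret sharing.* The schemes of [1], [4] descend from secure product-matrix codes [7] and from the secret dissemination protocol of [8]. Our schemes replace their symmetric matrix by a random linear functional on polynomials. From [1] we also take the idea of adding independent keys, each secure against one kind of eavesdropper.

The closest converse results concern exact-repair storage. Tandon et al. [9] show that, with $d+1$ nodes and $d-1$ observed repairs, each node must store $d$ times the secret size. Our bound for $z=1$ is a counterpart for acyclic networks, where no node is ever reproduced exactly. Goparaju et al. [10] prove a geometric loss in the number of observed repairs for linear minimum-storage codes. Their proof uses the interference alignment forced at that operating point, whereas ours assumes nothing about the code.

## II. System Model

*a) Notation.* Throughout, $\ell\ge1$ and $k=d-\ell\ge1$. We write

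$$N(r,y)=\sum_{i=0}^{y}\binom ri ,$$

so that $N(r,y)=N(r-1,y)+N(r-1,y-1)$ for $r,y\ge1$. Entropies are in base $q$.

We use the model of [1]. The network is a directed acyclic graph with unit-capacity edges, and parallel edges are allowed. Sources $s\in\mathcal S$ have no incoming edges. Terminals have no outgoing edges and are partitioned into sets $\mathcal T_1,\dots,\mathcal T_m$. All other nodes are *relays*.

*b) Key-codes.* At blocklength $n$, each edge carries an element of $\mathbb F_q^n$. Each source $s$ holds independent randomness $X_s$. For any other node $v$, $X_v$ denotes the messages entering $v$. The message on an edge $(u,v)$ is an arbitrary function of $X_u$. For a node set $A$, we write $X_A=(X_v)_{v\in A}$.

*c) Secure (multiple) key-cast.* The eavesdropper observes a set $\beta$ of at most $\ell$ non-source nodes and at most $x<|\mathcal S|$ sources. We require

$$H(K_i\mid X_t)=0\quad (t\in\mathcal T_i),\qquad I(K_i;X_\beta)=0\quad(\beta\cap\mathcal T_i=\emptyset).$$

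**Definition 1 (Key-rate).** The rate of a code is $\min_i H(K_i)/n$. The *capacity* of an instance is the supremum of its rates. The *worst-case capacity* of a class of instances is the infimum of their capacities.

**Definition 2 (Connectivity).** The connectivity of $v$ from $s$ is the largest number of paths from $s$ to $v$ that pairwise share no edge and no internal node. If it is at least $d$, then $v$ is *$d$-vertex connected* from $s$. In every instance we consider, all terminals are $d$-vertex connected from every source.

**Definition 3 (Parameters).** In a single-source instance, a non-source node is *fully-connected* if it is $d$-vertex connected, and *partially-connected* otherwise. The instance has *parameters* $(z,\hat d)$ if every fully-connected node has at most $z$ partially-connected parents and every non-source node has connectivity at least $\hat d$. Its *partial depth* is the largest number of nodes on a directed path of partially-connected nodes.

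Our schemes work over a large extension $\mathbb F$ of $\mathbb F_q$. The *load* of an edge is the number of $\mathbb F$-symbols it carries. The rate is then the number of key symbols divided by the largest load. All our converse instances have a single key $K$, while all our schemes handle any number of keys.

## III. Preliminary Lemmas

We begin with the baseline of serving each terminal separately.

**Lemma 1.** *Every instance with $\tau$ terminals has capacity at least $\frac{k}{\tau}\cdot\frac{|\mathcal S|-x}{|\mathcal S|}$.*

*Proof:* By [1, Lemma III.3], a source can send $k$ symbols to a $d$-vertex connected node with load $1$, so that any $\ell$ other non-source nodes learn nothing about them. Let each source draw $k$ uniform symbols for each terminal set. It sends them to every terminal of that set in this way, using independent masks. The load is at most $\tau|\mathcal S|$.

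As in [1, Cor. 1], each terminal multiplies its $k\times|\mathcal S|$ array by a fixed $|\mathcal S|\times(|\mathcal S|-x)$ Vandermonde matrix. Some $|\mathcal S|-x$ columns of the array are uniform and independent of $X_\beta$ and of the other columns. The corresponding rows of the matrix form an invertible block, so the product is uniform and independent of $X_\beta$. ∎

The next two lemmas drive the converse bounds. They concern one source $s$ and one key $K$. We build networks by adding nodes that receive edges from existing nodes, which never changes the connectivity of an earlier node. The inequalities below hold for every secure key-code on the final network.

A set of nodes is *linked* if its members are the endpoints of paths from $s$ that are disjoint apart from $s$. A *fresh* node is a new relay whose only incoming edges are $d$ parallel edges from $s$. A *pair* $(U,B)$ consists of disjoint sets of relays with $|U|=k$, $|B|\le\ell$ and $U\cup B$ linked. Put

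$$\phi(U,B)=H(X_U\mid X_B).$$

We use two operations on a pair.

- **Closing.** Add a set $A$ of $\ell-|B|$ fresh nodes. Add a terminal with one edge from each node of $U\cup B\cup A$.
- **Splitting with width $\omega$**, where $k\le \omega\le\ell-|B|$. Add a set $A$ of $\omega$ fresh nodes. Add a set $V$ of $k$ relays, each with one edge from each node of $U\cup B\cup A$.

**Lemma 2.** *(a) After closing, the new terminal is fully-connected and $\phi(U,B)\ge H(K)$.*

*(b) After splitting, each node of $V$ has connectivity $k+|B|+\omega$. Both $(V,B\cup A)$ and $(U,B\cup V)$ are pairs, and*

$$\phi(U,B)\ \ge\ \phi(V,B\cup A)+\phi(U,B\cup V). \tag{2}$$

*Proof:* In both cases $U\cup B\cup A$ is linked, which gives the stated connectivities.

(a) The set $B\cup A$ consists of $\ell$ relays, and $K$ is a function of $X_{U\cup B\cup A}$. Hence

$$H(K)=H(K\mid X_{B\cup A})\le H(X_U\mid X_{B\cup A})\le \phi(U,B).$$

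(b) To link $V\cup B\cup A$, extend the paths ending in $U$ to $V$ along a matching. To link $U\cup B\cup V$, reach $V$ through $k$ nodes of $A$.

Let $Y$ be the messages sent from $U$ to $V$. Then $Y$ is a function of $X_U$ and is part of $X_V$. Also, $X_V$ is a function of $(Y,X_{B\cup A})$. Therefore

$$\begin{aligned}
H(X_U\mid X_B)&=H(Y\mid X_B)+H(X_U\mid X_B,Y)\\
&\ge H(Y\mid X_{B\cup A})+H(X_U\mid X_{B\cup V})\\
&\ge H(X_V\mid X_{B\cup A})+H(X_U\mid X_{B\cup V}).\qquad∎
\end{aligned}$$

**Lemma 3.** *Let $(U,B)$ be a pair in which $B$ contains at most $b$ partially-connected nodes. Let $\rho=\lfloor(\ell-|B|)/k\rfloor$, $y\ge1$ and $1\le\tau\le N(\rho,y)$. Then we can add relays and exactly $\tau$ fully-connected terminals so that:*

1. *$\phi(U,B)\ge\tau H(K)$;*
2. *every new fully-connected node has at most $b+yk$ partially-connected parents;*
3. *every new node has connectivity at least $k+|B|$;*
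4. *every directed path of new partially-connected nodes has at most $\rho$ nodes.*

*Proof:* We use induction on $\rho$. If $\tau=1$, close the pair. Otherwise $\rho\ge1$, and there are two cases.

If $y\ge2$, write $\tau=\tau_1+\tau_2$ with $1\le\tau_1\le N(\rho-1,y)$ and $1\le\tau_2\le N(\rho-1,y-1)$. Split with width $k$. Apply the lemma to $(V,B\cup A)$ with $(b,y,\tau_1)$, and to $(U,B\cup V)$ with $(b+k,y-1,\tau_2)$.

If $y=1$, split with width $\ell-|B|$, so that the nodes of $V$ are fully-connected. Close $(V,B\cup A)$, and apply the lemma to $(U,B\cup V)$ with $(b,1,\tau-1)$. This is allowed because $\tau-1\le\rho=N(\rho-1,1)$.

In both cases item 1 follows from (2). Each node created by splitting or closing $(U,B)$ has at most $b+k$ partially-connected parents and connectivity at least $k+|B|$. With the induction hypothesis, this gives items 2 and 3. No edge joins the two recursive extensions, and a path contains at most one node of $V$, which gives item 4. ∎

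We now prepare the coding schemes. A *label* is an element of $\mathbb F$. Relays and terminal sets receive distinct labels, and a terminal carries the label of its set. A star denotes a label used for nothing else. With variables $\xi_0,\dots,\xi_{n_1-1}$ and $\eta_0,\dots,\eta_{n_2-1}$, each label $\alpha$ defines the linear forms

$$\mu_\alpha=\sum_i\alpha^i\xi_i,\qquad \nu_\alpha=\sum_i\alpha^i\eta_i .$$

Any $n_1$ forms $\mu_\alpha$ with distinct labels are linearly independent, and so are any $n_2$ forms $\nu_\alpha$. We take $n_2=1$ unless stated otherwise.

Let $P_{i,j}$ be the space of homogeneous polynomials of degree $i$ in $\xi$ and degree $j$ in $\eta$, and let $P_i=P_{i,0}$. The source draws a uniformly random linear functional $\Phi$ on one such space. A node *holds* a subspace if it can evaluate $\Phi$ on it. To *send* a subspace is to send the values of $\Phi$ on a basis. The symmetric matrix of [1] corresponds to a functional on $P_2$.

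**Lemma 4.** *Let $J$ be the ideal generated by fewer than $n_1$ forms $\mu_\alpha$ and fewer than $n_2$ forms $\nu_\alpha$. Then $J$ is prime. It contains no product of forms $\mu_\gamma,\nu_\gamma$ whose labels differ from those of the generators. If the eavesdropper sees only values of $\Phi$ on $J$, and $L$ is a subspace with $L\cap J=0$, then $\Phi|_L$ is uniform and independent of its view.*

*Proof:* An ideal generated by linear forms is prime. A form with a new label is linearly independent of the generators, so it lies outside $J$, and hence so does any product of such forms. Finally, a uniform functional has uniform and independent restrictions to two subspaces that meet only in $0$. ∎

The next lemma uses the interpolation basis of Chung and Yao [11].

**Lemma 5.** *Let $n_1=d-j$ and $n_2=j+1$, and let $\mu_1,\dots,\mu_d$ have distinct labels. Let $\pi_1,\dots,\pi_d$ be possibly empty products of forms $\nu_\alpha$, each of degree at most $D$. Suppose they have at most $D+j$ factors in total, all with distinct labels. Then*

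$$\sum_{i=1}^d\mu_i\pi_iP_{0,D-\deg\pi_i}=P_{1,D}.$$

*Proof:* Extend the factors to a list of exactly $D+j$ forms with distinct labels. Consider the $\binom{D+j}{j}=\dim P_{0,D}$ products that omit $j$ of them. At a nonzero common zero of $j$ listed forms, only the product omitting those forms is nonzero. So the products form a basis of $P_{0,D}$.

Each such product $f$ is divisible by at least $d-j$ of the $\pi_i$. The corresponding $\mu_i$ span $P_{1,0}$, so the left-hand side contains $fP_{1,0}$. ∎

In a single-source scheme, we regard each edge leaving $s$ as leaving its own *virtual node*. A virtual node has its own label, is simulated by $s$, and cannot be observed. The *anchors* are the virtual nodes and the fully-connected relays. A *feed* of $v$ is a path from an anchor to $v$ whose internal nodes are all partially-connected.

**Lemma 6.** *A node $v$ of connectivity at least $c$ has $c$ feeds that are disjoint apart from $v$. If $v$ has at most $z$ partially-connected parents, then at most $z$ of these feeds have internal nodes.*

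*Proof:* Cut each of $c$ disjoint paths at its last anchor before $v$. Feeds with internal nodes enter $v$ from distinct partially-connected parents. ∎

## IV. $d$-Vertex Connected Networks

When all nodes are $d$-vertex connected, the sources need not take turns. This improves the rate $(d-\ell)(|\mathcal S|-x)/|\mathcal S|$ of [1, Cor. 1].

**Theorem 1 (Multiple-source setting).** *For every $x<|\mathcal S|$, the worst-case capacity of instances in which every non-source node is $d$-vertex connected from every source is exactly $d-\ell$.*

*Proof:* For the converse, follow [1, Lemma IV.1]. Take one terminal with $d$ relay parents, each of which has $d$ edges from every source. Observing $\ell$ of these relays leaves only $k$ unobserved edges into the terminal.

**Encoding.** Let $n_1=d$. Each source $s$ draws a functional $\Phi_s$ on $P_2$, and we put $\Phi=\sum_s\Phi_s$. We show in topological order that each non-source node $w$ holds $\mu_wP_1$.

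Let $c$ be the smaller of $d$ and the number of non-source parents of $w$. Each of $c$ such parents $p$ sends $\Phi(\mu_p\mu_w)$. By connectivity, every source has at least $d-c$ edges to $w$. Fix unused labels $\gamma_1,\dots,\gamma_{d-c}$, and let every source $s$ send $\Phi_s(\mu_{\gamma_i}\mu_w)$ on its $i$-th edge. By summing over the sources, $w$ obtains $\Phi(\mu\,\mu_w)$ for $d$ linearly independent forms $\mu$.

**Decoding and Key-Rate.** Terminal $t$ outputs $\Phi$ on $L=\mu_t\cdot\mathrm{span}(\mu_{*1},\dots,\mu_{*k})$. This gives $k$ key symbols with load $1$.

**Security Proof.** Choose a source $s_0\notin\beta$ and reveal all the other $\Phi_s$. The rest of the view consists of values of $\Phi_{s_0}$ on $J=(\mu_w:w\in\beta\setminus\mathcal S)$. The generators of $J$ together with $\mu_{*1},\dots,\mu_{*k}$ are linearly independent, and $\mu_t\notin J$. Since $J$ is prime, $L\cap J=0$, and Lemma 4 applies. ∎

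## V. Multiple Key-Cast in Networks with Partially-Connected Nodes

Until Section V-C there is a single source. Suppose first that $z<k$. By Lemma 6, every fully-connected node has at least $d-z$ anchors among its parents. We may therefore ignore the partially-connected nodes and run the scheme of Theorem 1 with $d-z$ in place of $d$. This gives rate $k-z\ge1$, so we concentrate on $z\ge k$.

### A. Converse bounds

**Theorem 2 (Serving terminals separately can be optimal).** *Let $1\le\hat d\le\ell$, $z\ge k$ and*

$$1\le\tau\le N\!\left(\left\lfloor\frac{\ell-\hat d+1}{k}\right\rfloor,\ \left\lfloor\frac zk\right\rfloor\right).$$

*The worst-case capacity of instances with parameters $(z,\hat d)$ and $\tau$ terminals is exactly $(d-\ell)/\tau$. It is attained by a single-key instance of partial depth at most $d$.*

*Proof:* Lemma 1 gives the lower bound.

For the converse, let $B_0$ be a set of $\hat d-1$ fresh nodes. Let $U_0$ be a set of $k$ relays, each with one edge from $s$ and one edge from each node of $B_0$. These relays have connectivity $\hat d$, and $(U_0,B_0)$ is a pair. Given $X_{B_0}$, only $k$ edges into $U_0$ are unknown, so $\phi(U_0,B_0)\le kn$.

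Apply Lemma 3 with $b=0$ and $y=\lfloor z/k\rfloor$. The resulting instance has parameters $(z,\hat d)$ and partial depth at most $\ell+1\le d$. It satisfies $\tau H(K)\le kn$. ∎

For $d=\ell+1$, $\hat d=1$, $z=d$ and $\tau=2^\ell$, the construction makes $2^\ell-1$ splits of width $1$. It has $3\cdot2^\ell$ nodes and capacity exactly $2^{-\ell}$.

**Remark 1 (Weaker requirements do not help).** Suppose that $H(K\mid X_t)$ and $I(K;X_\beta)$ are only required to be at most $\epsilon n$. Then Lemma 2(a) loses $2\epsilon n$, so the bound is unchanged as $\epsilon\to0$.

Theorem 2 also holds when relays have private randomness, provided that $K$ is a function of $X_s$, as in secure multicast. Include that randomness in $X_v$ and put $\phi(U,B)=I(X_s;X_U\mid X_B)$. If $Z$ is independent of $(X,X')$ given $X_s$, then

$$I(X_s;X\mid X',Z)\le I(X_s;X\mid X').$$

In the proof of Lemma 2, all new conditioning is a function of $X_A$, the randomness of $V$, and variables already conditioned on. The first two are independent of $X_{U\cup B}$ given $X_s$, so these steps carry over. The last step of (b) follows by data processing. In (a) we use $I(X_s;X_U\mid X_{B\cup A})\ge I(K;X_U\mid X_{B\cup A})=H(K)$. The bound $\phi(U_0,B_0)\le kn$ still holds.

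**Remark 2 (Comparison with [1] and [4]).** Take $k=\hat d=1$, $z=2$ and $\tau=N(\ell,2)$. For each $\rho=2,\dots,\ell$, one split creates a partially-connected relay. The branch with this relay in $B$ contains $\rho$ fully-connected nodes that have two partially-connected parents. Hence there are $\tau-2$ such nodes in all. With its threshold set to $1$, [1, Cor. 3] guarantees rate $1/(3\tau-3)$, while the capacity is $1/\tau$. On these networks that corollary is within a factor $3$ of optimal.

Next, replace every edge of the $2^\ell$-terminal network by $d$ parallel edges. Every node is now $d$-edge connected, yet the capacity is at most $(\ell+1)2^{-\ell}$. This is less than $1$ for $\ell\ge2$, so the sufficient condition of [4] does not extend beyond one eavesdropping node.

For $k\ge2$, Theorem 2 improves only when $z$ grows by $k$. The next theorem shows that a single parent beyond the threshold of [1] already has an effect.

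**Theorem 3 (Beyond the threshold).** *Let $z>k$ and $r=\lceil\ell/k\rceil$. There is a single-key instance with parameters $(z,1)$ and partial depth at most $d$ whose capacity is at most*

$$\frac{k}{N(r,\lceil z/k\rceil)-1}.$$

*Proof:* Take $r(k-1)+1$ fresh nodes $b_i$. A *state of level $t$* consists of an index set $I$ of size $(r-t)(k-1)+1$, relays $(u_i)_{i\in I}$, and a set $B$ of $tk$ fresh nodes that contains no $b_i$ with $i\in I$. We require two properties:

- there are vertex-disjoint paths from $b_i$ to $u_i$, for $i\in I$;
- $X_{u_i}$ is a function of $(X_{b_i},X_B)$.

Let $\Psi$ be the average of $H(X_{u_i}\mid X_B)$ over $i\in I$. In the initial state, $B=\emptyset$ and $u_i$ has a single incoming edge, from $b_i$. Thus $\Psi\le n$ at level $0$.

We expand every state of level $t<r$ as follows. Add a fresh node $a$. For each $k$-subset $Q\subseteq I$, put $U_Q=\{u_i:i\in Q\}$ and add a relay $v_Q$ with parents $U_Q\cup\{a\}$. Since $tk+1\le\ell$ and $v_Q$ can be reached through $a$, $(U_Q,B\cup\{v_Q\})$ is a pair.

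Apply Lemma 3 to this pair with $b=1$, $y=\lceil z/k\rceil-1\ge1$, $\rho=r-1-t$ and the largest allowed $\tau$. Every new fully-connected node has at most $1+yk\le z$ partially-connected parents, and

$$\sum_{i\in Q}H(X_{u_i}\mid X_B,X_{v_Q})\ \ge\ N(r-1-t,y)\,H(K). \tag{3}$$

For each $(k-1)$-subset $Z\subset I$, define a successor state by

$$I'=I\setminus Z,\qquad u_i'=v_{Z\cup\{i\}},\qquad B'=B\cup\{a\}\cup\{b_j:j\in Z\}.$$

Let $Q=Z\cup\{i\}$, and let $Y$ be the message from $u_i$ to $v_Q$. Then $X_{u_i'}$ is a function of $(Y,X_{B'})$, and the path to $u_i$ extends to $u_i'$. So the successor is a state of level $t+1$. As in the proof of (2),

$$H(X_{u_i}\mid X_B)\ \ge\ H(X_{u'_i}\mid X_{B'})+H(X_{u_i}\mid X_B,X_{v_Q}).$$

Average this over a uniform $Q$ and a uniform $i\in Q$. Then $i$ is uniform in $I$, and given $Z=Q\setminus\{i\}$ it is uniform in $I\setminus Z$. By (3), $\Psi$ exceeds the average of $\Psi$ over the successors by at least $N(r-1-t,y)H(K)/k$. Summing over the levels gives

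$$kn\ \ge\ H(K)\sum_{\rho=0}^{r-1}N(\rho,y)=H(K)\,\bigl(N(r,y+1)-1\bigr).$$

Finally, a path of partially-connected nodes that ends in an extension made at level $t$ has at most $(t+2)+(r-1-t)=r+1\le d$ nodes. The same bound holds for paths that end at a node $v_Q$. ∎

### B. Achievability

Both schemes below use independent *components*, and the key is the sum of the component keys. The sum is uniform and independent of $X_\beta$ as soon as one component key is uniform and independent of the view in its own component.

We first treat the boundary case $z=k$ of the condition in [1]. There, (1) gives rate $1/(d\delta+1)$, where $\delta=d-\hat d$.

**Theorem 4 (At the threshold).** *Let $1\le\hat d\le\ell$ and $\delta=d-\hat d$. The worst-case capacity $C$ of instances with parameters $(k,\hat d)$ satisfies*

$$\frac{k(k+1)}{2\bigl(1+\max\{\delta,\,k(k+1)\}\bigr)}\ \le\ C\ \le\ \frac{k}{\lfloor(\delta+1)/k\rfloor}.$$

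*If $\delta\ge k(k+1)$, the two bounds differ by a factor less than $2$. If $k=1$, then $C=1/(\delta+1)$ for every such $\hat d$.*

*Proof:* The upper bound is Theorem 2 with $z=k$ and the largest allowed $\tau$, namely $\tau=\lfloor(\delta+1)/k\rfloor$. If $\delta\ge k(k+1)$, then $\tau>k$. Hence $\delta+1<(\tau+1)k<\tau(k+1)$, which gives the claim about the ratio.

**Encoding, component 1.** Let $n_1=d$ and draw $\Phi$ on $P_2$. Put $g_p=\mu_p$ for each anchor $p$. For each partially-connected node $u$, put

$$g_u=\sum_{e=(p,u)}c_e\,g_p .$$

We choose the coefficients $c_e\in\mathbb F$ so that the forms $g_p$ of the parents of each node $v$ span a space of dimension at least $\hat d$, and span all of $P_1$ if $v$ is fully-connected.

For a single $v$, Lemma 6 provides such a choice: set $c_e=1$ on its feeds and $c_e=0$ elsewhere. So each requirement is implied by the non-vanishing of a nonzero polynomial in the $c_e$. Over a large field they can all be met at once, as in [12].

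We maintain that each relay $p$ holds $g_pP_1$.

- For a partially-connected node $u$, choose a complement $W_u$ in $P_1$ of the span of its parents' forms, so $\dim W_u\le\delta$. Each parent $p$ sends $g_pg_u$ and $g_pW_u$. From the latter, $u$ computes $\Phi$ on $g_uW_u$. Together with the former, this gives all of $g_uP_1$.
- To a fully-connected relay $w$, each parent $p$ sends $g_p\mu_w$. These forms span $\mu_wP_1$.
- Let $L$ be the $\binom{k+1}{2}$-dimensional space of quadratic forms in $\mu_{*1},\dots,\mu_{*k}$. For a terminal, write each basis element of $L$ as $\sum_pg_pf_p$ over its parents, and let $p$ send $g_pf_p$. The component key is $\Phi|_L$.

**Encoding, component 2.** Run $\binom{k+1}{2}$ independent copies of the following scheme, which sends nothing to partially-connected nodes. Let $n_1=\ell$ and $n_2=2$, and draw $\Phi'$ on $P_{2,1}$. We maintain that each anchor $p$ holds $\mu_pP_{1,1}$.

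An anchor $p$ sends $\mu_p\mu_wP_{0,1}$ to each fully-connected relay $w$ among its children. It sends $\mu_p\mu_t\nu_t$ to each terminal $t$ among its children. Every fully-connected node has at least $d-k=\ell$ anchor parents. So $w$ holds $\mu_wP_{1,1}$, and $t$ can compute the key symbol $\Phi'(\mu_t\nu_t\mu_*)$.

**Key-Rate.** The key has $k(k+1)/2$ symbols. Edges into partially-connected nodes have load at most $\delta+1$. All other edges have load at most $k(k+1)+1$.

**Security Proof.** There are three cases.

- If $\beta$ consists of fully-connected relays, use component 1 with $J=(\mu_w:w\in\beta)$. The generators and $\mu_{*1},\dots,\mu_{*k}$ are linearly independent, so $L\cap J=0$.
- If $\beta$ contains a partially-connected node, it contains at most $\ell-1$ fully-connected nodes. Use component 2, with $J$ generated by their forms $\mu_w$.
- If $\beta$ contains a terminal $t'$ of another set, use component 2. Let $J$ be generated by $\nu_{t'}$ and the forms $\mu_w$ of the at most $\ell-1$ other fully-connected nodes of $\beta$.

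In each case Lemma 4 gives secrecy.

For $k=1$, we instead treat terminals as fully-connected relays in both components, and draw $\Phi'$ on $P_2$. The key is $\Phi(\mu_t\mu_*)+\Phi'(\mu_t\mu_*)$. By Lemma 4, the first term is secure if $\beta$ has no partially-connected node, and the second is secure otherwise. The loads are now at most $\delta+1$ and $2$, so the rate is $1/(\delta+1)$. ∎

For $z>k$, the partially-connected nodes must be protected as well. We do this with the second set of variables.

**Theorem 5 (General $z$).** *Let $k\le z<d$ and $h\ge1$. Every instance with parameters $(z,1)$ and partial depth at most $h$ has capacity at least*

$$\frac{1}{1+d\,N(zh,\,z-k)} .$$

*Proof:* We use one component for each $j=0,\dots,z-k$, and one final component. For a partially-connected node $u$, let $h(u)$ be the largest number of nodes on a path of partially-connected nodes ending at $u$. Put $h(p)=0$ for every other node.

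**Encoding, component $j$.** Let $n_1=d-j$, $n_2=j+1$ and $D=zh-j$, and note that $D\ge h$. Draw $\Phi$ on $P_{2,D}$.

For an edge $e=(p,u)$ into a partially-connected node, let $\pi_e$ be the product of $\nu_u$ and $h(u)-h(p)-1$ further forms $\nu_\alpha$, whose labels are used nowhere else. Put $g_p=\mu_p$ for each anchor. For each partially-connected node, put

$$g_u=\sum_{e=(p,u)}c_e\,\pi_e\,g_p\ \in P_{1,h(u)} .$$

We choose the $c_e$ so that every fully-connected node $w$ satisfies

$$\sum_{(p,w)}g_pP_{0,D-h(p)}=P_{1,D}. \tag{4}$$

For a single $w$, set $c_e=1$ on its $d$ feeds and $c_e=0$ elsewhere. Consider a feed that starts at an anchor $b$ and enters $w$ from $p$. It gives $g_p=\mu_b\pi$, where $\pi$ is a product of $h(p)\le h$ forms. At most $z$ of these products are nonempty. So there are at most $zh=D+j$ factors in total, and their labels are distinct because the feeds are disjoint. Lemma 5 now gives (4). As in Theorem 4, a single choice of the $c_e$ then works for all $w$.

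We maintain that each relay $p$ holds $g_pP_{1,D-h(p)}$.

- On an edge $e=(p,u)$ into a partially-connected node, $p$ sends $\Phi(g_p\pi_ef)$ for each $f$ in a fixed basis of $P_{1,D-h(u)}$. Node $u$ combines these values with the coefficients $c_e$ to obtain $\Phi(g_uf)$.
- On an edge $(p,w)$ into a fully-connected node, $p$ sends $\mu_wg_pP_{0,D-h(p)}$. By (4), $w$ holds $\mu_wP_{1,D}$.

**Encoding, final component.** Let $n_1=d-z$ and draw $\Phi'$ on $P_2$. Each anchor $p$ sends $\mu_p\mu_w$ to each fully-connected child $w$. By Lemma 6, $w$ holds $\mu_wP_1$.

**Decoding.** Terminal $t$ outputs the sum of $\Phi'(\mu_t\mu_*)$ and the values $\Phi(\mu_t\mu_*\nu_*^D)$ from the components $j=0,\dots,z-k$.

**Key-Rate.** Component $j$ has load at most $\dim P_{1,D}\le d\binom{zh}{j}$, and the final component has load $1$. One key symbol is delivered, which gives the stated rate.

**Security Proof.** Suppose that $\beta$ contains exactly $j$ partially-connected nodes, and hence at most $\ell-j$ fully-connected ones.

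If $j\le z-k$, use component $j$. Every polynomial sent to a partially-connected node $u$ is a multiple of $\nu_u$. Every polynomial sent to a fully-connected node $w$ is a multiple of $\mu_w$. So the view lies in an ideal generated by $j<n_2$ forms $\nu_u$ and at most $\ell-j<n_1$ forms $\mu_w$. Lemma 4 applies.

If $j>z-k$, then $\ell-j<d-z$, and Lemma 4 applies to the final component. ∎

**Corollary 1 (Order of the worst-case capacity).** *Fix $k\le z$, with either $k=1$ or $z\le k+1$. Consider instances with parameters $(z,1)$ and partial depth at most $d=\ell+k$. As $\ell\to\infty$, their worst-case capacity is*

$$\Theta\bigl(\ell^{-(z-k+1)}\bigr),$$

*with constants depending only on $z$.*

*Proof:* The lower bound is Theorem 5 with $h=d$. The upper bound is Theorem 2 if $k=1$ or $z=k$, and Theorem 3 if $z=k+1$. ∎

**Remark 3 (What remains open).** For $z>k$, we do not know whether the order in Corollary 1 is achievable without the bound on partial depth. For $k\ge2$ and $z\ge k+2$, the exponents $\lceil z/k\rceil$ of Theorem 3 and $z-k+1$ of Theorem 5 do not meet.

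### C. Multiple sources

In contrast to Theorem 1, partially-connected nodes can force the sources to take turns as well as the terminals. Here we impose no bound on $z$.

**Theorem 6 (Partially-connected multiple-source setting).** *Suppose that $\sigma=|\mathcal S|/(|\mathcal S|-x)$ is an integer and that*

$$k\bigl(\lceil\log_2\sigma\rceil+\lceil\log_2\tau\rceil\bigr)\le\ell .$$

*Then the worst-case capacity of instances with $|\mathcal S|$ sources and $\tau$ terminals is exactly*

$$\frac{d-\ell}{\tau}\cdot\frac{|\mathcal S|-x}{|\mathcal S|}.$$

*Proof:* Lemma 1 gives the lower bound. For the converse, divide the sources into groups $\mathcal S_1,\dots,\mathcal S_\sigma$ of size $|\mathcal S|-x$.

**Construction.** Take a full binary tree with leaves $1,\dots,\sigma$ and depth $\lceil\log_2\sigma\rceil$. Replace each tree vertex $\theta$ by a set $U_\theta$ of $k$ relays, and each tree edge by a matching directed away from the root. Each root relay has a single incoming edge. It comes from a separate relay that has an edge from every source.

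For a leaf $j$, let $B_j$ be the union of the sets $U_\theta$ over the siblings $\theta$ of the non-root vertices on the path from the root to $j$. Join every source in $\mathcal S_j$ to every node of $B_j$.

Put $\ell_j=\ell-|B_j|$, so that $\ell_j\ge k\lceil\log_2\tau\rceil$. Run the construction of Lemma 3 on $(U_j,\emptyset)$ with $\tau$ terminals and $y$ large, using $\ell_j$ and $k+\ell_j$ in place of $\ell$ and $d$. Attach its fresh nodes to each source of $\mathcal S_j$ and to no other source. Call the result *gadget $j$*. Finally, for each $i$, merge the $i$-th terminals of all gadgets into one terminal $t_i$.

**Connectivity.** By the linking in Lemma 2, gadget $j$ contains $k+\ell_j$ disjoint paths to $t_i$. Of these, $k$ start in $U_j$ and the others start at fresh nodes. A source in $\mathcal S_j$ can use them all, reaching $U_j$ through the root.

It has $|B_j|$ further paths. From each sibling set in $B_j$, descend to a leaf below that sibling and continue through the gadget of that leaf. These subtrees are disjoint, so we obtain $d$ disjoint paths in all.

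**Key-Rate.** For a tree vertex $\theta$, let $E_\theta$ consist of the sibling sets along the path from the root to $\theta$, together with the groups $\mathcal S_j$ whose leaf $j$ is not in the subtree of $\theta$.

For a leaf $j$, the set $E_j$ consists of $B_j$ and $x$ sources. Every path from $\mathcal S_j$ to a relay of another gadget passes through $B_j$. Hence everything a terminal receives from the other gadgets is a function of $X_{E_j}$. So Lemma 2(a) holds in gadget $j$ with all entropies conditioned on $X_{E_j}$. Inequality (2) holds under any additional conditioning. It follows that

$$H(X_{U_j}\mid X_{E_j})\ge\tau H(K).$$

Now let $\theta$ have children $\theta_0,\theta_1$, and let $Y_0,Y_1$ be the messages that $U_\theta$ sends to them. Then $E_{\theta_i}\supseteq E_\theta\cup U_{\theta_{1-i}}$. All source edges into $U_{\theta_i}$ come from $E_{\theta_i}$, so $X_{U_{\theta_i}}$ is a function of $(Y_i,X_{E_{\theta_i}})$. Therefore

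$$\begin{aligned}
H(X_{U_\theta}\mid X_{E_\theta})&\ge H(Y_0\mid X_{E_\theta})+H(Y_1\mid X_{E_\theta},Y_0)\\
&\ge H(X_{U_{\theta_0}}\mid X_{E_{\theta_0}})+H(X_{U_{\theta_1}}\mid X_{E_{\theta_1}}).
\end{aligned}$$

At the root, the left-hand side is at most $kn$. Summing over the tree gives $kn\ge\sigma\tau H(K)$. ∎
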